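# Auditing Untrusted Controllers for Free in Online Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown linear system with quadratic costs, when the learner is offered an untrusted controller as a black box. This controller may be nonlinear, adaptive or destabilizing. For $d_x$ states, $d_u$ inputs and a horizon $T$ exceeding a polynomial in the dimension, we give an efficient algorithm with two guarantees. Its regret is at most $(1+\epsilon)$ times the regret the black box would have had on its own, plus a dimension-free $\epsilon\sqrt T$. It is also at most $\tilde O(d_u\sqrt{d_xT}/\epsilon)$, which is the minimax rate for fixed $\epsilon$. More generally, an overhead of $G\le\sqrt T$ permits worst-case regret $\tilde O(d_u\sqrt{d_x}\,T/G)$, and we prove a matching lower bound. Isotropic exploration noise, which is minimax optimal without a hint, loses a factor $\sqrt{d_u}$ here.

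## 1 Introduction

A control system is rarely commissioned from scratch. There is usually a candidate controller already: a design based on a nominal model, a neural network trained in simulation, or an adaptive scheme built on assumptions about the plant. Such a candidate may need no further learning. It may also be slightly wrong in a way that its own trajectory never reveals, and then it loses a little in every round.

We study this situation for the online linear quadratic regulator (LQR), whose minimax regret is $\tilde\Theta(d_u\sqrt{d_xT})$ (Simchowitz and Foster, 2020). Correct prior knowledge can reduce the regret to a polylogarithm (Cassel et al., 2020). With misspecified prior knowledge, the guarantee of Lee et al. (2024) acquires a term linear in $T$. These results leave a basic question open: *how much must a learner pay to keep the performance of an untrusted controller when it is good, and the minimax rate when it is not?*

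Cutkosky et al. (2022) answered the corresponding question for a fixed action in linear bandits on the unit ball. They perturb the suggested action in a random direction and keep that direction frozen. This measures the action's suboptimality much more cheaply than one can learn a better action.

Two obstacles arise in control. First, suboptimality depends on the unknown dynamics through a Riccati equation. Second, the object under test reacts to the test. Perturbing an input changes every later state, and a controller with memory may then behave quite differently from how it would have behaved alone.

### 1.1 Our Contributions

We show that the additive price is $\sqrt T$, up to logarithms, with no dependence on either dimension. We know of no earlier result of this kind in LQR, even when the hint is a fixed linear controller.

Our algorithm adds a faint probe to the inputs proposed by the hint. The probe's *directions* are frozen, which makes the test cheap. Its *amplitudes* are resampled and kept secret, which makes the probe statistically invisible to the hint. The hint therefore behaves almost as it would have alone, and it cannot hide its errors from the frozen directions.

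Our results are the following.

- For every hint $\pi$, we obtain regret $\min\{(1+\epsilon)\mathrm{Reg}(\pi)+\epsilon\sqrt T,\ \tilde O(d_u\sqrt{d_xT}/\epsilon)\}$ on a single trajectory (Theorem 6).
- We determine the Pareto frontier between the overhead $G$ and the worst-case regret. Their product is $\tilde\Theta(d_u\sqrt{d_x}\,T)$ (Theorems 1 and 7). Testing the hint by first learning the system would give $d_u^2d_xT$.
- We prove that testing with isotropic noise cannot improve on $d_u^{3/2}\sqrt{d_x}\,T$ (Theorem 2).

### 1.2 Related work

#### 1.2.1 Hints in Linear Bandits

We take the frozen perturbation, and the plan of estimating a hint's regret and then switching, from Cutkosky et al. (2022). Maiti et al. (2026) also estimate a norm by repeatedly sampling random directions. Our test statistic combines this idea with randomized trace estimation (Hutchinson, 1989) and quadratic tests (Ingster and Suslina, 2003).

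#### 1.2.2 Prior Knowledge in Online LQR

Regret of order $\sqrt T$ was obtained by Abbasi-Yadkori and Szepesvári (2011), and efficiently by Cohen et al. (2019) and Mania et al. (2019). Simchowitz and Foster (2020) settled the dimension dependence. We use their Riccati perturbation bound and their family of alternative systems.

Cassel et al. (2020) and Jedra and Proutiere (2022) obtain polylogarithmic regret when one system matrix is known, in one case under a nondegeneracy condition. Lee et al. (2024) use an approximately correct basis for the dynamics. Any of these algorithms can serve as our hint.

#### 1.2.3 Learning-Augmented and Switching Control

T. Li et al. (2022) treat untrusted predictions of the disturbances when the dynamics are known. T. Li et al. (2023) combine a black-box policy with model-based advice, and prove stability and competitive-ratio guarantees. Y. Li et al. (2023) switch among candidate controllers for more general systems, with regret of order $T^{2/3}$.

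#### 1.2.4 Model Selection

Bandit model selection methods (Agarwal et al., 2017; Pacchiano et al., 2020; Marinov and Zimmert, 2021) pause and resume their base algorithms. A dynamical system keeps moving during such a pause. Even if this difficulty is ignored, bounds of their form give worst-case regret $d_u^2d_xT/G$ at overhead $G$.

#### 1.2.5 Watermarking and Covert Communication

Secret excitation is used to detect attacks on control systems (Mo and Sinopoli, 2009; Satchidanandan and Kumar, 2017). That a signal of energy $O(\sqrt T)$ can hide in $T$ samples of Gaussian noise is the square-root law of Bash et al. (2013). Lemma 4 is a version of that law.

## 2 Problem Setting and Notation

The system evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and independent $w_t\sim\mathcal N(0,I)$. The learner observes the states but does not know $(A,B)$. The cost is $c_t=x_t^\top Qx_t+\|u_t\|^2$ for a known $Q\succeq I$.

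For a stabilizing gain $K$, let $F_K=A+BK$, and let $P_K$ solve $P_K=Q+K^\top K+F_K^\top P_KF_K$. As is standard, the learner is given a gain $K_0$ and a bound $\kappa\ge2$. We assume that the system is *admissible*: $K_0$ stabilizes it, $\|P_{K_0}\|\le\kappa$ and $\|B\|\le\kappa$.

Let $K_\star$ be the optimal gain, with corresponding matrices $F_\star$ and $P_\star\preceq P_{K_0}$. Put $\Lambda=I+B^\top P_\star B$, so that $K_\star=-\Lambda^{-1}B^\top P_\star A$. Writing $\|y\|_M^2=y^\top My$, the Riccati equation gives
$$x^\top Qx+\|u\|^2+\|Ax+Bu\|_{P_\star}^2-\|x\|_{P_\star}^2=\|u-K_\star x\|_\Lambda^2,\tag{1}$$
$$\Lambda(u-K_\star x)=u+B^\top P_\star(Ax+Bu).\tag{2}$$
The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\|u_t-K_\star x_t\|_\Lambda^2=\mathbb E\Big[\sum_{t=1}^Tc_t+\|x_{T+1}\|^2_{P_\star}\Big]-T\operatorname{tr}P_\star .$$
This is the usual expected regret, with the final state charged its optimal cost-to-go.

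**Controller hint:** A hint $\pi$ is any sequence of measurable maps from the states seen so far, and a private random seed $\zeta$, to a proposed input. It may even depend on $(A,B)$. In each round the learner may show it one state and receive one proposal. We write $\mathrm{Reg}(\pi)\in[0,\infty]$ for the regret of $\pi$ when it controls the system alone from $x_1=0$.

**Objective:** We want $\mathrm{Reg}\le(1+\epsilon)\mathrm{Reg}(\pi)+G$ with a small *overhead* $G$, together with a small regret bound that holds for every $\pi$.

**Additional notation:** Let $d=d_x+d_u$ and $L=\ln T$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$. "With high probability" means with probability $1-O(T^{-8})$. A matrix $F$ is *$\kappa$-stable* if $\|F^j\|\le\sqrt\kappa\,(1-\frac1{4\kappa})^j$ for all $j\ge0$.

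## 3 Regret Lower Bounds

Fix an admissible *nominal* system $(A_0,B_0)$ with $\|B_0\|\le\kappa-1$, for which $K_0$ is optimal. Let the hint propose $K_0x_t$, and set $\phi=\|A_0+B_0K_0\|_F^2/d_x$. For example, $A_0=I/2$, $B_0=0$, $K_0=0$ and $Q=I$ give $\phi=1/4$. In this section, assume $T\ge\max(12,d_u)$ and $G\ge d^2$.

**Theorem 1.** *If a learner has regret at most $G$ on the nominal system, then on some admissible system*
$$\mathrm{Reg}\ge c\,\phi\,\frac{d_u\sqrt{d_x}\,T}{G}-G .$$

Call a learner *isotropic* if it applies $K_0x_t$ plus fresh $\mathcal N(0,\frac{G}{d_uT}I)$ noise until a stopping time, and acts arbitrarily afterwards. Over $T$ rounds this noise has expected energy $G$.

**Theorem 2.** *Suppose that on the nominal system an isotropic learner stops with probability at most $1/4$. Then on some admissible system*
$$\mathrm{Reg}\ge c\,\phi\,\frac{d_u^{3/2}\sqrt{d_x}\,T}{G}-G .$$

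Both proofs are in Appendix A. By Theorem 1, a learner that keeps the minimax rate must pay $\tilde\Omega(\sqrt T)$ even when its hint is perfect. By Theorem 2, the customary exploration scheme cannot attain this price.

## 4 New Algorithm for Online LQR with a Controller Hint

If the hint's accumulated regret were observable, we would follow the hint until that regret reached a threshold $H$, and then switch to a minimax algorithm. We will estimate it up to a constant factor while spending only $G$.

Throughout, assume $\epsilon\in(0,1]$, $T\ge3$ and
$$C_0\,d^6L^3/\epsilon^2\le G\le\epsilon\sqrt T.\tag{3}$$
The parameters are
$$k=\lceil200L\rceil,\qquad \sigma^2=\frac{c_1G}{d_uT\sqrt L},\qquad \alpha^2=\frac{C_2\,d_ud^2L}{G},\qquad H=\frac{C_3\,d_u\sqrt{d_x}\,L^{3/2}\,T}{G}.$$
The constants $C_0,c_1,C_2,C_3$ depend only on $\kappa$ and are fixed in Appendix B.

A standard identification routine serves both as a warm-up and as the fallback.

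> **Algorithm 1: Identify$(K,\nu,n)$**
>
> 1. For $2n$ rounds apply $u_t=Kx_t+\nu g_t$, with fresh $g_t\sim\mathcal N(0,I_{d_u})$. Keep the last $n$ transitions.
> 2. Let $\hat B=\frac1{\nu n}\sum_tx_{t+1}g_t^\top$. Let $\hat F$ be the least-squares coefficient of $x_{t+1}$ on $x_t$.
> 3. Return $\hat A=\hat F-\hat BK$, $\hat B$, and the optimal gain $\hat K$ of $(\hat A,\hat B)$.

**Lemma 3.** *Let $F_K$ be $\kappa$-stable, $\nu\le1$ and $CdL\le n\le T$, and let the initial state $x$ satisfy $\|x\|\le T$. Suppose $a^2:=(d_x^2+d_xd_u/\nu^2)L/n\le c$. With high probability:*

- *$\|\hat A-A\|_F$, $\|\hat B-B\|_F$ and $\|\hat K-K_\star\|_F$ are all $O(a)$;*
- *the matrix of visited states has norm $O(\|x\|+\sqrt n)$;*
- *the final state has norm $O(\sqrt{dL})$.*

The warm-up is Identify$(K_0,1,\lceil c_1G/d_u\rceil)$. From now on $\hat A,\hat B,\hat K$ denote its output. We call it *successful* if the conclusions of Lemma 3 hold, in which case all three errors are at most $\alpha$. This accuracy is too coarse to judge the hint, because $\alpha^2T$ exceeds $H$ by a polynomial in $d$.

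### 4.1 Hiding the Probe from the Hint

Restart the clock after the warm-up. Draw $\Gamma\in\mathbb R^{d_u\times k}$ once, with independent $\mathcal N(0,1/k)$ entries. Its columns are the frozen directions.

The warm-up leaves a nonzero state, which we steer to zero separately. Let $h_1=x_1$ and $h_{t+1}=(\hat A+\hat B\hat K)h_t$. In round $t$ we show the hint $z_t=x_t-h_t$, receive its proposal $v_t$, and apply
$$u_t=v_t+\hat Kh_t+\sigma\Gamma\eta_t,\qquad \eta_t\sim\mathcal N(0,I_k)\text{ fresh}.\tag{4}$$
With $D=B\Gamma$ and $m_t=\big((A-\hat A)+(B-\hat B)\hat K\big)h_t$, the hint sees
$$z_1=0,\qquad z_{t+1}=Az_t+Bv_t+\xi_t,\qquad \xi_t=w_t+\sigma D\eta_t+m_t.\tag{5}$$
This is exactly the trajectory it would generate alone under the noise $\xi$. Its accumulated regret on that trajectory is
$$r_n=\sum_{t\le n}\|v_t-K_\star z_t\|_\Lambda^2 .$$

For the analysis, condition on a successful warm-up and let (4) run for $T$ rounds without interruption. Let $\mathbb P$ be the law of $(\Gamma,\zeta,\xi,\eta)$. Define $\mathbb Q$ by making the $\xi_t$ independent standard Gaussians, independent of $(\Gamma,\zeta)$. The law of $(\Gamma,\zeta)$ and the conditional law of $\eta$ given $(\Gamma,\zeta,\xi)$ stay the same. Then $\mathbb E_{\mathbb Q}\,r_T=\mathrm{Reg}(\pi)$.

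**Lemma 4.** *With high probability under $\mathbb P$, we have $d\mathbb P/d\mathbb Q\le e^{\epsilon/4}$.*

### 4.2 Estimating the Regret of the Hint

In round $n$, after $v_n$ is proposed and before it is applied, form
$$Z=[z_1,\dots,z_n],\qquad V=[v_1,\dots,v_n],\qquad U=V-\hat KZ.$$
The unobserved matrix $E=V-K_\star Z$ satisfies $\|E\|_F^2\le r_n\lesssim\|E\|_F^2$. By (2), its sketch is
$$S:=\Gamma^\top\Lambda E=\Gamma^\top V+D^\top P_\star M,\qquad M:=AZ+BV.\tag{6}$$
The matrices $M$ and $P_\star$ can be estimated accurately from the trajectory itself. The probe is needed only for the $k$ columns of $D$.

> **Algorithm 2: Test$(n)$**
>
> 1. Let $H_n=H$ if $n\le d^2H$, and $H_n=d^2H$ otherwise. If $\|U\|_F^2>H_n$, reject. Otherwise, if $n\le d^2H$, accept.
> 2. Regress $z_{t+1}-\hat B(v_t-\hat Kz_t)$ on $z_t$ over $t<n$ by least squares. Let $\tilde F$ be the coefficient and $\tilde\xi_t$ the residuals.
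> 3. Solve $\tilde P=Q+\hat K^\top\hat K+\tilde F^\top\tilde P\tilde F$, and set $\tilde M=\tilde FZ+\hat BU$.
> 4. For $i\in\{0,1\}$, let $I_i=\{t<n:t\equiv i \bmod 2\}$ and
> $$\tilde D_i=\frac1{\sigma|I_i|}\sum_{t\in I_i}\tilde\xi_t\eta_t^\top,\qquad S_i=\Gamma^\top V+\tilde D_i^\top\tilde P\tilde M .$$
> 5. Reject if $\langle S_0,S_1\rangle>H$ or if some quantity above is undefined. Otherwise accept.

**Lemma 5.** *With high probability under $\mathbb P$, the following holds for all $n\le T$. If Test$(n)$ rejects, then $r_n\gtrsim H$. If it accepts, then $r_n\lesssim H$.*

**Remark:** Cutkosky et al. (2022) point out that a fixed perturbation has a first-order effect on the observations, while an unobserved resampled one has only a second-order effect. We use both facts. The learner knows $\eta_t$, so it accumulates first-order evidence about the fixed matrix $B\Gamma$. The hint does not know $\eta_t$, so it sees only a slight change in the noise covariance.

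> **Algorithm 3: Audit$(\pi,T,G)$**
>
> **Phase 1.** Run the warm-up.
>
> **Phase 2.** Draw $\Gamma$. In round $n=1,2,\dots$, obtain $v_n$ and run Test$(n)$. If it accepts, apply (4). If it rejects, discard $v_n$ and go to Phase 3.
>
> **Phase 3.** Run Identify$(\hat K,\ d_x^{-1/2},\ \lceil d_x^{3/2}\sqrt T\rceil)$. Use the returned gain in all remaining rounds.
>
> **Safeguard.** In every round, let $\bar u_t$ be the input before fresh Gaussian noise is added. If $\bar u_t$ is undefined or $\|\bar u_t-K_0x_t\|>T$, replace it by $K_0x_t$.

The algorithm stops after $T$ rounds in total. Apart from calls to the hint, it uses only matrix arithmetic and solutions of least-squares, Lyapunov and Riccati problems.

**Theorem 6 (Main Regret Bound).** *Let $\epsilon\in(0,1]$, $T\ge3$ and $\sqrt T\ge C_0d^6L^3/\epsilon^3$. For every admissible system and every hint $\pi$, Algorithm 3 with $G=\epsilon\sqrt T$ satisfies*
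$$\mathrm{Reg}\le\min\Big\{(1+\epsilon)\,\mathrm{Reg}(\pi)+\epsilon\sqrt T,\ \ \frac C\epsilon\,d_u\sqrt{d_xT}\,\ln^{3/2}T\Big\}.$$

For shorter horizons one can play $K_0$, which has regret $O(d_uT)$. The bound therefore holds at every horizon after adding a term polynomial in $d$, $\ln T$ and $1/\epsilon$.

As an application, let $\pi$ be an algorithm that has polylogarithmic regret when $B$ is known, and give it an unverified guess of $B$. With $\epsilon=1$, the regret is $\sqrt T+\mathrm{poly}(d,\ln T)$ if the guess is right, and of minimax order otherwise. In the same way, the linear misspecification term of an algorithm built on a pretrained model is capped at the minimax rate, without knowledge of the model's error.

## 5 The Rest of the Pareto Frontier

Theorem 6 is the endpoint of a family of guarantees.

**Theorem 7 (Pareto Frontier).** *Under (3), for every admissible system and every hint $\pi$, Algorithm 3 satisfies*
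$$\mathrm{Reg}\le\min\Big\{(1+\epsilon)\,\mathrm{Reg}(\pi)+G,\ \ C\,\frac{d_u\sqrt{d_x}\,T}{G}\,\ln^{3/2}T\Big\}.$$

The proof is in Appendix B. The bound matches Theorem 1 within a factor $O(\ln^{3/2}T)$ for $C_0d^6L^3\le G\le c\sqrt T$. Beyond $G=\sqrt T$ the frontier is flat up to logarithms, because the minimax lower bound of Simchowitz and Foster (2020) applies.

## 6 Conclusion

Any controller for an unknown linear quadratic system can be given the minimax guarantee, up to logarithms. The price is a factor $1+\epsilon$ on its own regret and an additive term of order $\sqrt T$, which is unavoidable.

Our proof needs Gaussian process noise to hide the probe. It also needs a horizon of order $d^{12}$, which we have not optimized. Relaxing these conditions, and treating partially observed systems, remain open.

## Appendix A. Proofs of Regret Lower Bounds

Assume $\phi>0$. Write $F_0=A_0+B_0K_0$ and $P_0=P_{K_0}$. For $\Theta\in\mathbb R^{d_x\times d_u}$, consider the system
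$$(A,B)=(A_0-\Theta K_0,\ B_0+\Theta).$$
On this system $K_0$ still has closed loop $F_0$ and cost matrix $P_0$. So the system is admissible whenever $\|\Theta\|\le1$.

**The optimal gain moves.** Let $\|\Theta\|\le1$ and $\Delta=K_0-K_\star$. Identity (2) on the nominal system gives $K_0+B_0^\top P_0F_0=0$. On the new system it then gives
$$\Lambda\Delta=\Theta^\top P_0F_0-B^\top(P_0-P_\star)F_0 .$$
By (1), $P_0-P_\star=\sum_{j\ge0}(F_0^j)^\top\Delta^\top\Lambda\Delta F_0^j$. Since $\|\Delta\|\le2\sqrt\kappa$ and $F_0$ is $\kappa$-stable (Lemma 8), this sum has Frobenius norm $O(\|\Delta\|_F)$. Hence
$$\|\Delta\|_F\gtrsim\|\Theta^\top P_0F_0\|_F.\tag{7}$$

**Staying near the hint is costly.** Let $a_t=u_t-K_0x_t$ and $\mathcal E=\{\sum_t\|a_t\|^2\le4G\}$. Give $\Theta$ independent $\mathcal N(0,s^2)$ entries, where $s^2d_xd_u\le1/20$. Let $\mathbb P_1$ be the resulting law, and $\mathbb P_0$ the law on the nominal system. We claim that
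$$\mathbb P_1(\mathcal E)\ge0.46\ \Longrightarrow\ \mathrm{Reg}\ge c\,\phi s^2d_xd_uT-G\ \text{ on some admissible system.}\tag{8}$$

For a matrix $J\ne0$, a vector $b$, a standard Gaussian $g$ and $\lambda>0$,
$$\mathbb E\exp\big(-\lambda\|Jg+b\|^2/\|J\|_F^2\big)\le(1+2\lambda)^{-1/2}.\tag{9}$$
Indeed, by the singular value decomposition the left side is at most $\prod_j(1+2\lambda p_j)^{-1/2}$, where $p_j\ge0$ and $\sum_jp_j=1$.

Consider three bad events.

- $\|\Theta\|_F>1$. By Markov's inequality this has probability at most $0.05$.
- $\|\Theta^\top P_0F_0\|_F^2<s^2d_u\|F_0\|_F^2/100$. By $P_0\succeq I$ and (9) with $\lambda=50$, this has probability at most $\sqrt{e/101}<0.165$.
- $\|\Theta\|_F\le1$ and $\sum_t\|\Delta x_t\|^2<T\|\Delta\|_F^2/4$. Apply (9) with $\lambda=1$ successively to $w_1,\dots,w_{T-1}$. The probability is at most $e^{T/4}3^{-(T-1)/2}\le0.05$.

So with probability at least $0.19$, the event $\mathcal E$ occurs and no bad event does. In that case (7) gives
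$$\sum_t\|u_t-K_\star x_t\|_\Lambda^2\ge\tfrac12\sum_t\|\Delta x_t\|^2-\sum_t\|a_t\|^2\ge c\,\phi s^2d_xd_uT-4G .$$
Regret is nonnegative, so averaging over the admissible $\Theta$ proves (8).

**Information.** The learner observes $y_t=x_{t+1}-A_0x_t-B_0u_t=\Theta a_t+w_t$. Let
$$Y_t=\sum_{j<t}y_ja_j^\top,\qquad \Omega_t=\Big(s^{-2}I+\sum_{j<t}a_ja_j^\top\Big)^{-1}\preceq s^2I .$$
Under $\mathbb P_1$, given the past and the learner's randomness, $y_t\sim\mathcal N(Y_t\Omega_ta_t,(1+q_t)I)$. Here $q_t=a_t^\top\Omega_ta_t\le s^2\|a_t\|^2$. Since $\ln(1+q)-q/(1+q)\le q^2/2$, the chain rule bounds the divergence between the laws of the learner's view by
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_t\Big(\tfrac14d_xs^4\|a_t\|^4+\tfrac12\|Y_t\Omega_ta_t\|^2\Big).\tag{10}$$

**Proof of Theorem 1.** Markov's inequality gives $\mathbb P_0(\mathcal E)\ge3/4$. Modify the learner to use $a_t=0$ from the first round in which the total energy would exceed $4G$. On every system, the probability that this never happens equals the original probability of $\mathcal E$.

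For the modified learner, $Y_t$ is a $\mathbb P_0$-martingale with $\mathbb E_0\|Y_{T+1}\|_F^2\le4Gd_x$. Doob's inequality gives $\mathbb E_0\max_t\|Y_t\|_F^2\le16Gd_x$. So (10) is at most
$$4d_xs^4G^2+32d_xs^4G^2=36d_xs^4G^2 .$$
Take $s^2=1/(20\sqrt{d_x}\,G)$. Pinsker's inequality bounds the total variation by $0.22$, so (8) applies. ∎

**Proof of Theorem 2.** Apply (10) to the version of the learner that ignores its stopping time. For this version $\mathbb E\|a_t\|^4\le3G^2/T^2$. Also $a_t$ is independent of the past, so
$$\mathbb E_0\|Y_t\Omega_ta_t\|^2\le\frac{G}{d_uT}\,s^4\,\mathbb E_0\|Y_t\|_F^2\le\frac{s^4d_xG^2}{d_uT}.$$
Since $T\ge d_u$, (10) is at most $\frac54d_xs^4G^2/d_u$. Take $s^2=\sqrt{d_u}/(20\sqrt{d_x}\,G)$. The total variation is then at most $0.04$.

Under $\mathbb P_0$, with probability at least $1/2$ the stopping time does not occur and $\mathcal E$ holds. The two versions of the learner agree on this event. Thus $\mathbb P_1(\mathcal E)\ge0.46$, and (8) applies. ∎

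## Appendix B. Proofs of Regret Upper Bounds

Facts F1–F4 and Lemmas 8 and 9 are stated in Appendix C. We use each concentration inequality at level $O(T^{-12})$, which allows union bounds over rounds and matrix entries. Write $\bar H=d^2H$.

The implicit constants below do not depend on $c_1,C_2,C_3,C_0$ or on an auxiliary constant $\gamma$. We choose these as follows.

1. Take $c_1$ and $\gamma$ small enough for the arguments below.
2. Take $C_2$ so that a successful warm-up has errors at most $\alpha$. This is possible because its value of $a^2$ is at most $d_ud^2L/(c_1G)$.
3. Take $C_3\ge1$ so that, using $G\le\epsilon\sqrt T$,
$$\alpha^2T\le\gamma\bar H,\qquad \sqrt{d_x}\,L/\sigma^2\le\gamma H,\qquad d_u\sqrt{d_xT}\,L\le\gamma\epsilon H.\tag{11}$$
4. Take $C_0$ so that both calls to Identify meet the conditions on $n$ and $a$ in Lemma 3 and, using $H\ge T/G\ge G$,
$$d^3L^2\alpha^2\le\gamma\epsilon^2,\qquad d^3L\le\gamma H,\qquad \bar H\le\gamma T.\tag{12}$$

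**Proof of Lemma 3.** The state obeys $x_{t+1}=F_Kx_t+(\nu Bg_t+w_t)$. The noise in parentheses has covariance between $I$ and $(1+\kappa^2)I$. Lemma 8(b) and F2 give the bounds on the states. They also show that the retained states have norm $O(\sqrt{dL})$, and that their matrix has norm $O(\sqrt n)$. Lemma 9 then gives $\|\hat F-F_K\|_F^2\lesssim d_x^2L/n$.

Next,
$$\nu n(\hat B-B)=\sum_t(F_Kx_t+w_t)g_t^\top+\nu B\sum_t(g_tg_t^\top-I).$$
Apply F3 in dimension one to each entry of the first sum, revealing $w_t$ before $g_t$. The squared Frobenius norm of that sum is at most
$$CLd_u\Big(d_x+\sum_t\|F_Kx_t+w_t\|^2\Big)\lesssim Ld_ud_xn .$$
By F2, the squared Frobenius norm of the second term is $O(\|B\|_F^2\,n(d_u+L))$, which obeys the same bound.

Thus $\|\hat B-B\|_F^2\lesssim d_xd_uL/(\nu^2n)$. We have $\hat A-A=(\hat F-F_K)-(\hat B-B)K$, and the gains $K$ we use, namely $K_0$ and gains near $K_\star$, have $\|K\|\lesssim1$. This gives the bound for $\hat A$, and F4 gives the bound for $\hat K$. (For a general $K$, the constants in the lemma also depend on $\|K\|$.) ∎

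**Proof of Lemma 4.** The matrix $\hat A+\hat B\hat K$ is within $O(\alpha)$ of $F_\star$, so it is $\kappa$-stable. Hence
$$\sum_t\|h_t\|^2\lesssim dL,\qquad \mu^2:=\sum_t\|m_t\|^2\lesssim\alpha^2dL\le\gamma\epsilon^2/L.\tag{13}$$
Let $N=\sigma^2DD^\top$, $\Sigma=I+N$ and $p=\operatorname{tr}N$. By F1, $\|\Gamma\|_F^2\le2d_u$ with high probability. On that event, (3) gives
$$p\lesssim\sigma^2d_u\le c_1\epsilon/\sqrt{TL}.\tag{14}$$

Under $\mathbb P$ and given $(\Gamma,\zeta)$, we have $\xi_t=m_t+\Sigma^{1/2}g_t$ with independent standard Gaussians $g_t$. Therefore
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\frac{\mu^2}2+\sum_tm_t^\top\Sigma^{1/2}g_t+\frac12\sum_t(g_t^\top Ng_t-p)+\frac T2(p-\ln\det\Sigma).$$
The last term is at most $Tp^2/4$. With high probability, the first sum is $O(\mu\sqrt L)$ by a Gaussian tail bound, and the second is $O(p\sqrt{TL})$ by F1. By (13) and (14), the total is $O((\sqrt\gamma+c_1)\epsilon)$, which is at most $\epsilon/4$. ∎

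**Proof of Lemma 5.** By Lemma 4, every event $\mathcal B$ satisfies $\mathbb P(\mathcal B)\le e^{1/4}\mathbb Q(\mathcal B)+O(T^{-8})$. It therefore suffices to work under $\mathbb Q$. Fix $n$, and let $\Xi=[\xi_1,\dots,\xi_{n-1}]$.

*Step 1: the coarse test.* By (5), $z_{t+1}=F_\star z_t+B(v_t-K_\star z_t)+\xi_t$. Lemma 8(b) and F2 give
$$\|Z\|\lesssim\sqrt{n+dL}+\|E\|_F .$$
Since $E-U=(\hat K-K_\star)Z$, we get
$$\|E-U\|_F\le\alpha\|Z\|\le\tfrac12\sqrt{H_n}+\tfrac12\|E\|_F .$$
The last inequality uses (12) when $n\le\bar H$, and also (11) when $n>\bar H$.

So $\|U\|_F^2>H_n$ implies $\|E\|_F^2\ge H_n/9$, and $\|U\|_F^2\le H_n$ implies $\|E\|_F^2\le9H_n$. This proves the lemma whenever the test ends at line 1.

From now on assume $n>\bar H$ and $\|U\|_F^2\le\bar H$. With $F=A+B\hat K$, we have $M=FZ+BU$. Thus $\|Z\|$ and $\|M\|$ are $O(\sqrt n)$.

*Step 2: quantities learned from the trajectory.* Let $\beta=\alpha\sqrt{\bar H}+d\sqrt L$. By (12),
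$$d_u\beta^2\lesssim\gamma H\le\gamma n.\tag{15}$$
Let $Z_-$ and $U_-$ consist of the first $n-1$ columns of $Z$ and $U$. Let $\Pi$ be the projection onto the row space of $Z_-$. The regression targets form the matrix $FZ_-+\Xi+(B-\hat B)U_-$. Writing $\tilde\Xi$ for the matrix of residuals,
$$(\tilde F-F)Z_-=\big(\Xi+(B-\hat B)U_-\big)\Pi,\qquad \tilde\Xi-\Xi=(B-\hat B)U_-(I-\Pi)-\Xi\Pi .$$
Lemma 9 gives $Z_-Z_-^\top\succeq cnI$ and $\|\Xi\Pi\|_F\lesssim d\sqrt L$. Consequently
$$\|\tilde F-F\|_F\lesssim\beta/\sqrt n,\qquad \|\tilde\Xi-\Xi\|_F\lesssim\beta,\qquad \|\tilde M-M\|_F\lesssim\beta.\tag{16}$$
By (11), $\alpha^2\le\alpha\sqrt{\bar H/T}\le\beta/\sqrt n$. So Lemma 8(c) gives
$$\|\tilde P-P_\star\|\lesssim\beta/\sqrt n.\tag{17}$$
In particular, $\|\tilde P\|\lesssim1$, and both $\|\tilde\Xi\|$ and $\|\tilde M\|$ are $O(\sqrt n)$.

*Step 3: the mean of the sketch.* Condition on $(\Gamma,\zeta,\xi)$. This fixes every quantity in Steps 1 and 2. By Gaussian conditioning in (5), the $\eta_t$ are now independent Gaussians, with means $\sigma D^\top\Sigma^{-1}(\xi_t-m_t)$ and covariances at most $I$. The conditional mean of $\tilde D_i$ is therefore
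$$\bar D_i=\Big(\frac1{|I_i|}\sum_{t\in I_i}\tilde\xi_t(\xi_t-m_t)^\top\Big)\Sigma^{-1}D .$$

By F2, the average of $\xi_t\xi_t^\top$ over $I_i$ is within $O(\sqrt{dL/n})$ of $I$ in operator norm. By (13) and (16), the matrix in parentheses is then within $O(\beta/\sqrt n)$ of $I$. By (14), so is $\Sigma^{-1}$. Since $\|D\|_F\lesssim\sqrt{d_u}$, we get $\|\bar D_i-D\|_F\lesssim\beta\sqrt{d_u/n}$.

Let $\bar S_i$ be the conditional mean of $S_i$. By (6),
$$\bar S_i-S=(\bar D_i-D)^\top\tilde P\tilde M+D^\top(\tilde P-P_\star)\tilde M+D^\top P_\star(\tilde M-M).$$
So (15), (16) and (17) give
$$\|\bar S_i-S\|_F\lesssim\sqrt{d_u}\,\beta\lesssim\sqrt{\gamma H}.\tag{18}$$

*Step 4: the noise in the sketch.* Under the same conditioning, $N_i=S_i-\bar S_i$ are two independent centered Gaussian matrices. Viewed as a vector, each has a covariance of rank at most $kd_x$ and operator norm at most
$$\Big(\frac{\|\tilde\Xi\|\,\|\tilde P\|\,\|\tilde M\|}{\sigma|I_i|}\Big)^2\lesssim\sigma^{-2}.$$
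By F1, $\|N_1\|_F\lesssim\sqrt{d_xL}/\sigma$. Gaussian tail bounds, applied conditionally on $N_1$ for the first inequality, now give
$$|\langle N_0,N_1\rangle|\lesssim\frac{\sqrt{d_x}\,L}{\sigma^2}\le\gamma H,\qquad |\langle N_i,\bar S_{1-i}\rangle|\lesssim\frac{\sqrt L}{\sigma}\|\bar S_{1-i}\|_F\le\sqrt{\gamma H}\,\|\bar S_{1-i}\|_F ,$$
where we used (11). Together with (18), for small $\gamma$,
$$\big|\langle S_0,S_1\rangle-\|S\|_F^2\big|\le C\big(\sqrt{\gamma H}\,\|S\|_F+\gamma H\big)\le\tfrac12\|S\|_F^2+\tfrac12H .$$
Hence rejection at line 5 implies $\|S\|_F^2\ge H/3$, and acceptance implies $\|S\|_F^2\le3H$.

*Step 5: the frozen directions preserve the norm.* The matrix $E$ is a function of $(\zeta,\xi)$, so under $\mathbb Q$ it is independent of $\Gamma$. Given $E\ne0$, the ratio $\|\Gamma^\top\Lambda E\|_F^2/\|\Lambda E\|_F^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one and are each at most $1/k$. By F1, the ratio lies in $[\frac12,2]$ except with probability $2e^{-k/16}\le2T^{-12}$.

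Thus $\|S\|_F^2$ and $r_n$ agree up to constant factors. A union bound over $n$ completes the proof. ∎

**Proof of Theorems 6 and 7.** Theorem 6 is the case $G=\epsilon\sqrt T$ of Theorem 7.

Let $\Psi_t$ be the conditional covariance of the fresh noise added to the input in round $t$. That noise is centered, so $\mathrm{Reg}=\mathbb E\mathcal R$, where
$$\mathcal R=\sum_t\big(\|\bar u_t-K_\star x_t\|_\Lambda^2+\operatorname{tr}(\Lambda\Psi_t)\big).$$
Give each phase its own independent supply of noise. Phase 2 is then an initial segment of the uninterrupted run of Section 4.1.

First consider the algorithm without its safeguard. Let $\mathcal G$ be the event on which all of the following hold:

- the conclusions of Lemmas 3, 4 and 5, and $\|\Gamma\|_F^2\le2d_u$;
- all process and input noise vectors have norm $O(\sqrt{dL})$;
- the process noise matrix after the last call to Identify has norm $O(\sqrt T)$.

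Taking the phases in order shows that $\mathcal G$ has high probability. We bound $\mathcal R$ on $\mathcal G$.

**Phase 1:** Both $\|K_0-K_\star\|_F^2$ and $\operatorname{tr}\Lambda$ are $O(d_u)$. By Lemma 3, this phase contributes $O(c_1G)$.

**Phase 2:** The probe contributes $O(T\sigma^2d_u)=O(c_1G)$. Also
$$\bar u_t-K_\star x_t=(v_t-K_\star z_t)+(\hat K-K_\star)h_t .$$
If $n$ is the last accepted round, then by (13) these terms contribute at most
$$(1+\epsilon/8)\,r_n+O(\alpha^2dL/\epsilon)\le(1+\epsilon/8)\,r_n+1 .$$
Lemma 5 gives $r_n\lesssim H$.

**Phase 3:** By the bounds for Phase 2 and Lemma 8(b), this phase starts from a state of norm $O(\sqrt H)$. So Lemma 3 applies, with $n_1=\lceil d_x^{3/2}\sqrt T\rceil$.

Identification contributes $O(\alpha^2(H+n_1)+n_1d_u/d_x)$. The returned gain has squared error $O(d_u\sqrt{d_x}\,L/\sqrt T)$. By Lemma 8, using it contributes $O(d_u\sqrt{d_xT}\,L)$. By (11) and (12), the whole phase contributes $O(\gamma\epsilon H)$.

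This phase occurs only after a rejection, and then $r_T\gtrsim H$ by Lemma 5. For small $\gamma$, its contribution is therefore at most $\epsilon r_T/8$.

Adding the phases, with $c_1$ small, gives on $\mathcal G$
$$\mathcal R\lesssim H\qquad\text{and}\qquad\mathcal R\le(1+\epsilon/4)\,r_T+G/2.\tag{19}$$

**The safeguard:** On $\mathcal G$, (19) and Lemma 8(b) show that $\|x_t\|$ and $\|\bar u_t\|$ are $O(\sqrt T)$. The safeguard is therefore never used on $\mathcal G$, and (19) holds for Algorithm 3 itself.

With the safeguard, $\|\bar u_t-K_0x_t\|\le T$ always. Lemma 8(b) for $F_{K_0}$ and Gaussian moment bounds then give $\mathbb E\mathcal R^2\lesssim T^6$. By Cauchy–Schwarz, $\mathbb E[\mathcal R\mathbf 1_{\mathcal G^c}]\lesssim T^3\cdot T^{-4}$.

It follows that $\mathrm{Reg}\lesssim H$. Finally, $d\mathbb P/d\mathbb Q\le e^{\epsilon/4}$ on $\mathcal G$, so
$$\mathbb E[r_T\mathbf 1_{\mathcal G}]\le e^{\epsilon/4}\,\mathrm{Reg}(\pi).$$
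Since $(1+\epsilon/4)e^{\epsilon/4}\le1+\epsilon$, we conclude that $\mathrm{Reg}\le(1+\epsilon)\mathrm{Reg}(\pi)+G$. ∎

## Appendix C. Auxiliary Technical Lemmas

We use four published results.

**F1** (Laurent and Massart, 2000, Lemma 1). Let $Y=\sum_ja_j(g_j^2-1)$, with $a_j\ge0$ and independent standard Gaussians $g_j$. Each of the events $Y>2\|a\|_2\sqrt x+2\|a\|_\infty x$ and $Y<-2\|a\|_2\sqrt x$ has probability at most $e^{-x}$.

**F2** (Davidson and Szarek, 2001, Theorem II.13). Let $m\le n$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt m+x$ of $\sqrt n$.

**F3** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $y_t$ be predictable vectors, and let $e_t$ be adapted, conditionally $\rho$-sub-Gaussian scalars. Put $\Phi_n=I+\sum_{t\le n}y_ty_t^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{t\le n}y_te_t\Big\|^2_{\Phi_n^{-1}}\le\rho^2\big(\ln\det\Phi_n+2\ln(1/\delta)\big).$$

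**F4** (Simchowitz and Foster, 2020, perturbation bound for certainty equivalence). There are $c,C$, depending only on a bound for $\|P_\star\|$, with the following property. If $\|\hat A-A\|_F$ and $\|\hat B-B\|_F$ are at most $a\le c$, then the optimal gain $\hat K$ of $(\hat A,\hat B)$ exists, stabilizes $(A,B)$, and satisfies $\operatorname{tr}(P_{\hat K}-P_\star)\le Ca^2$.

By (1), $\operatorname{tr}(P_{\hat K}-P_\star)\ge\|\hat K-K_\star\|_F^2$. So F4 gives $\|\hat K-K_\star\|_F\lesssim a$.

**Lemma 8.** *For an admissible system, the following hold.*

*(a) The matrices $F_{K_0}$ and $F_\star$, and every matrix within $\frac14\kappa^{-3/2}$ of either, are $\kappa$-stable. Also $\|K_0\|,\|K_\star\|\le\sqrt\kappa$.*

*(b) If $F$ is $\kappa$-stable and $x_{t+1}=Fx_t+f_t$, then*
$$\|[x_1,\dots,x_{n+1}]\|\lesssim\|x_1\|+\|[f_1,\dots,f_n]\|,\qquad \|x_{n+1}\|\le\|F^n\|\|x_1\|+C\max_{t\le n}\|f_t\| .$$

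*(c) If $\|K-K_\star\|\le c$ and $\|F'-F_K\|\le c$, then the solution of $P'=Q+K^\top K+F'^\top P'F'$ satisfies $\|P'-P_\star\|\lesssim\|F'-F_K\|+\|K-K_\star\|^2$.*

*Proof.* (a) For $K\in\{K_0,K_\star\}$ we have $I\preceq P_K\preceq\kappa I$, $K^\top K\preceq P_K$ and $F_K^\top P_KF_K\preceq(1-1/\kappa)P_K$. So $F_K$ contracts the norm $\|\cdot\|_{P_K}$ by a factor of at most $1-\frac1{2\kappa}$. A perturbation of the stated size adds at most $\frac1{4\kappa}$ to this factor.

(b) The state matrix equals $\sum_{j\ge0}F^j[x_1,f_1,\dots,f_n]J^j$, where $J$ shifts columns to the right and $\|J\|\le1$. Both bounds follow by summing a geometric series.

(c) Let $\Delta=K-K_\star$. By (1), $Q+K^\top K=P_\star-F_K^\top P_\star F_K+\Delta^\top\Lambda\Delta$. Therefore
$$P'-P_\star=F'^\top(P'-P_\star)F'+\big(F'^\top P_\star F'-F_K^\top P_\star F_K+\Delta^\top\Lambda\Delta\big).$$
The matrix $F'$ is $\kappa$-stable by (a), and iterating this identity proves the claim. ∎

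**Lemma 9.** *Let $x_{t+1}=f_t+e_t$ in $\mathbb R^{d_x}$, where $x_t$ and $f_t$ are determined by the past. Given the past, let $e_t$ be centered Gaussian with covariance between $I$ and $(1+\kappa^2)I$. Let $X=[x_1,\dots,x_n]$, and let $\Pi$ project onto its row space. With high probability, for every $n$ with $CdL\le n\le T$ and $\max_{t\le n}\|x_t\|\le T$,*
$$XX^\top\succeq\frac n{100}I,\qquad \|[e_1,\dots,e_n]\,\Pi\|_F^2\lesssim d_x^2L .$$

*Proof.* Fix a unit vector $y$. Given the past, $|\langle y,x_{t+1}\rangle|\ge\frac12$ with probability at least $\frac12$. By the Azuma–Hoeffding inequality, $\|X^\top y\|\ge\sqrt{n-1}/4$ except with probability $e^{-(n-1)/8}$.

Take a union bound over $n$ and over a $\frac1{10T}$-net of the unit sphere, of size at most $(1+20T)^{d_x}$. Since $\|X\|\le T\sqrt n$, every unit vector $y$ then satisfies
$$\|X^\top y\|\ge\sqrt{n-1}/4-\sqrt n/10\ge\sqrt n/10 .$$

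For the second claim, apply F3 to each coordinate of $e_t$, with $y_t=x_t$. We have $\ln\det(I+XX^\top)\lesssim d_xL$ and $I+XX^\top\preceq2XX^\top$. So each row of $[e_1,\dots,e_n]\Pi$ has squared norm $O(d_xL)$. Summing over the $d_x$ rows completes the proof. ∎
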